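# SHARP RESAMPLING THRESHOLDS FOR THE CHEAP BOOTSTRAP IN BAGGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bagged sample average approximation gives lower bounds on the optimal value of a stochastic program, and the cheap bootstrap attaches a confidence interval to it using a fixed number of replicates. With $n$ observations and $D$ bags of size $k$, this interval was first justified for fixed $k$ and $D/n\to\infty$, and recently for $k=o(n^{1/4})$ and $kD/n\to\infty$. We give necessary and sufficient conditions. For bagging without replacement, the interval is asymptotically valid on every non-degenerate square-integrable problem if and only if $k=o(n)$ and $D\to\infty$. It is exact on every such problem if and only if $k=o(\sqrt n)$ and $kD/n\to\infty$. For Lipschitz costs on a compact Euclidean set, exactness extends to all $k=o(n)$, with or without replacement. We also give a subsampling variant that is exact for all $k=o(n)$ and $D\to\infty$, and whose number of additional model evaluations may diverge arbitrarily slowly.

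## 1 INTRODUCTION

Bagging stabilizes an estimator by recomputing it on many random subsamples, called bags, and averaging the results (Breiman 1996). In stochastic optimization, the quantity being averaged is the optimal value of a sample average approximation (SAA), and the average estimates a lower bound on the true optimal value (Mak et al. 1999; Lam and Qian 2018). The bound tightens as the bag size $k$ grows, so one would like $k$ to be as large as the data size $n$ permits. Each of the $D$ bags costs one optimization, so one would also like $D$ to be small.

Roy Chowdhury and Lam (2025) quantify the uncertainty of this estimator with the *cheap bootstrap* (Lam 2022), which repeats the bagging on a fixed number $B$ of bootstrap samples. Their main result, Theorem 5, gives asymptotically nominal coverage when $k$ is fixed, $D/n\to\infty$, and the cost has a third-moment envelope. A follow-up on general base learners obtains the sufficient conditions $k=o(n^{1/4})$ and $kD/n\to\infty$ (RoyChowdhury and Lam 2026, Table 1).

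The obstacle to larger bags is ties. A bag drawn from a bootstrap sample contains on the order of $k^2/n$ repeated observations. Once $k$ is much larger than $\sqrt n$, almost every such bag contains repeats, and it can no longer be treated as an i.i.d. sample from the population.

Our main contribution is to determine when the same algorithm works for SAA, under a second-moment envelope and a non-degeneracy condition. Call an interval *valid* if its asymptotic coverage is at least nominal, and *exact* if both endpoints have their nominal asymptotic error. For bagging without replacement, the results are as follows.

| Guarantee | Bag size | Number of bags |
|---|---|---|
| Valid on every problem | $k=o(n)$ | $D\to\infty$ |
| Exact on every problem | $k=o(\sqrt n)$ | $kD/n\to\infty$ |
| Exact on every Donsker problem | $k=o(n)$, and $k/\sqrt n$ has no limit point in $(0,\infty)$ | $kD/n\to\infty$ |
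| Exact on every Lipschitz problem over a compact Euclidean set | $k=o(n)$ | $kD/n\to\infty$ |

The conditions in the first two rows are necessary and sufficient. Those in the last two rows are necessary and sufficient within the range of the first. All four rows come from a criterion that decides exactness for each individual problem (Theorem 3).

The argument uses the concavity of the SAA value in the sample weights, which implies that ties can raise this value by only $O(n^{-1/2})$. Consequently, ties either lower its mean appreciably, which widens the interval, or leave it almost unchanged, in which case the bootstrap reproduces the correct influence function.

We also give a variant of the algorithm that is exact throughout the first row. It costs $(1+o(1))D$ evaluations instead of $(B+1)D$, and it applies to general base learners (Theorem 6).

## 2 BAGGING FOR STOCHASTIC OPTIMIZATION

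### 2.1 Problem Formulation

We observe an i.i.d. sample $\xi=(\xi_1,\dots,\xi_n)$ from a distribution $F$ on $\Xi$, and consider
$$Z^*=\inf_{x\in\mathcal X}Z(x),\qquad Z(x)=\mathbb E\,h(x,\xi_1).$$
Here $\mathcal X$ and $\Xi$ are Borel subsets of Polish spaces and $h$ is Borel, so the infima and suprema below are universally measurable. For $1\le k\le n$, put
$$H(y_1,\dots,y_k)=\inf_{x\in\mathcal X}\frac1k\sum_{i=1}^k h(x,y_i),\qquad W_k=\mathbb E\,H(\xi_1,\dots,\xi_k).$$
The target of inference is $W_k$, which satisfies $W_k\le Z^*$.

The integers $k$ and $D$ depend on $n$. The problem, the number of replicates $B\ge1$ and the level $\alpha\in(0,1)$ are fixed. We write $t$ for the $1-\alpha/2$ quantile of the Student distribution with $B$ degrees of freedom.

> **Algorithm 1: Cheap Bootstrap Interval (Roy Chowdhury and Lam 2025)**
>
> 1. Let $\hat Z$ be the average of $H$ over $D$ independently drawn bags of size $k$ from $\xi$.
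> 2. For $b=1,\dots,B$, draw a bootstrap sample $\xi^{*b}$ of size $n$ with replacement. Repeat Step 1 on it, with fresh bags, to obtain $\hat Z^{*b}$.
> 3. Return $[\hat Z\pm tS]$, where $S^2=B^{-1}\sum_b(\hat Z^{*b}-\hat Z)^2$.
>
> The output is called $\mathcal I^U$ if each bag is drawn without replacement, and $\mathcal I^V$ if it is drawn with replacement.

Let
$$p_n^L=\mathbb P(\hat Z-tS>W_k),\qquad p_n^R=\mathbb P(\hat Z+tS<W_k).$$
The interval is *valid* if $\limsup(p_n^L+p_n^R)\le\alpha$, and *exact* if both probabilities tend to $\alpha/2$.

### 2.2 Related Approaches to Uncertainty Quantification

The two papers on Algorithm 1 discussed above are the closest to ours. For the point estimator without replacement, central limit theorems (CLTs) are known up to $k=o(n)$ under suitable conditions (Lam and Qian 2018; Peng et al. 2022; DiCiccio and Romano 2022). With replacement, the CLT of Lam and Qian (2018) requires $k=O(n^\gamma)$ for some $\gamma<1/2$. Their confidence bounds use the infinitesimal jackknife with $D/n\to\infty$. These CLTs do not describe the replicates $\hat Z^{*b}$, which are our main concern.

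We borrow several ideas. Zhou et al. (2021) rewrite a V-statistic of growing order as a U-statistic with a modified kernel, as we do in (2). Lam (2022, Section 4) identifies the dependence that shared simulation noise creates between the cheap bootstrap estimate and its replicate differences. This dependence reappears in Corollary 2. The Gaussian argument in Theorem 4 adapts the proof of uniqueness of Gaussian maximizers in Kim and Pollard (1990).

Algorithm 2 builds on cheap subsampling (Lam 2022; Ohlendorff et al. 2025), where the latter paper subsamples without replacement specifically to avoid ties. It also builds on the use of small subsamples to reduce nested simulation cost (Lam and Qian 2022). What we add there is a block size matched to $(k,D)$ and a coverage theorem for the whole range.

## 3 THEORETICAL GUARANTEES

We first quantify the effect of ties and derive the joint limit of the estimator and its replicates. We then characterize the coverage of Algorithm 1 and introduce the variant. Standard tools are stated in the Appendix as (A1)–(A4).

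### 3.1 The Effect of Ties

**Assumption 1** The envelope $M(z)=\sup_x|h(x,z)|$ satisfies $\mathbb EM^2<\infty$, where $M$ stands for $M(\xi_1)$.

For $s\in\Xi^{k-1}$ we have
$$|H(z,s)-H(z',s)|\le\{M(z)+M(z')\}/k.\tag{1}$$
Define
$$g(z)=k\{\mathbb EH(z,\xi_2,\dots,\xi_k)-W_k\},\qquad \sigma_k^2=\mathbb Eg(\xi_1)^2,\qquad \tau_k^2=k\operatorname{Var}H(\xi_1,\dots,\xi_k).$$
By (1), (A1) and (A2), $|g|\le M+\mathbb EM$ and $\sigma_k^2\le\tau_k^2\le2\mathbb EM^2$.

**Assumption 2** $\liminf_{n\to\infty}\sigma_k>0$.

For fixed $k$, this is the non-degeneracy assumption of Roy Chowdhury and Lam (2025).

For a symmetric function $f$ and $y\in\Xi^n$, let $\mathsf Uf(y)$ and $\mathsf Vf(y)$ be the averages of $f$ over all bags drawn from $y$ without and with replacement. A *configuration* is a pair $(\mathsf A,y)$, where $\mathsf A\in\{\mathsf U,\mathsf V\}$ and $y$ is either the data $\xi$ or a bootstrap sample $\xi^*$. Its *level* $j\in\{0,1,2\}$ is the number of sampling stages performed with replacement. Thus $\mathcal I^U$ uses levels 0 and 1, and $\mathcal I^V$ uses levels 1 and 2.

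A bag has the form $\xi_I=(\xi_{I_1},\dots,\xi_{I_k})$, with $I$ independent of $\xi$. The law of $I$ depends only on the level, since both level-1 configurations give i.i.d. uniform indices. This law is invariant under permuting the entries and under relabeling $\{1,\dots,n\}$. Moreover, $\mathbb P(I_1=I_2)\le j/n$. Put
$$W^{(j)}=\mathbb EH(\xi_I),\qquad \Delta_j=W_k-W^{(j)}.$$
We call $\Delta_j$ the *tie bias*. Note that $\Delta_0=0$.

List the multiplicities of the distinct entries of $I$, pad the list with zeros to length $k$, and permute it uniformly. Call the result $w$. Let $f^w(y_1,\dots,y_k)$ be $f$ evaluated at $w_i$ copies of each $y_i$. By relabeling invariance, a bag can be generated by drawing $k$ distinct indices and giving them independent weights $w$. Hence
$$\mathbb E[f(\xi_I)\mid\xi]=\mathsf U\tilde f(\xi),\qquad \tilde f=\mathbb E_wf^w.\tag{2}$$

Since $\sum_iw_i=k$ and $\mathbb E\sum_iw_i(w_i-1)=k(k-1)\mathbb P(I_1=I_2)$,
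$$\mathbb Ew_1=1,\qquad \mathbb E|w_1-1|\le\operatorname{Var}(w_1)\le j(k-1)/n.\tag{3}$$
For $l\ge2$, the count $N_l=\#\{i:w_i\ge l\}$ satisfies
$$\mathbb EN_l\le\binom kl\mathbb P(I_1=\dots=I_l)\le k^l/n^{l-1}.\tag{4}$$
At level 1 the probability in (4) is $n^{1-l}$, so the bound improves by a factor $l!$. At level 2, each of the at most $l!$ tie patterns among the $l$ selected bootstrap positions contributes at most $n^{1-l}$.

**Lemma 1 (Variance of a Full Average)** In every configuration, if $f$ is symmetric of order $r\le k$ and $\xi_I$ is a bag of size $r$, then
$$\operatorname{Var}\mathsf Af(y)\le(2r/n)\operatorname{Var}f(\xi_I).$$

*Proof.* By (2), (A1) and Jensen's inequality, $\operatorname{Var}\mathbb E[f(\xi_I)\mid\xi]\le(r/n)\operatorname{Var}f(\xi_I)$ at every level. This settles $y=\xi$. For $y=\xi^*$, the same bound under the empirical distribution gives
$$\operatorname{Var}(\mathsf Af(\xi^*)\mid\xi)\le(r/n)\operatorname{Var}(f(\xi_I)\mid\xi).$$
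Now use the law of total variance. □

**Lemma 2 (Uniform Integrability)** Under Assumption 1, at each level the variables $k(H(\xi_I)-W^{(j)})^2$ are uniformly integrable in $n$.

*Proof.* At level 2, decompose $H(\xi_I)-W^{(2)}$ into the successive differences of
$$H(\xi_I),\qquad \mathsf VH(\xi^*),\qquad \mathbb E[H(\xi_I)\mid\xi],\qquad W^{(2)}.$$
At level 1 use $H(\xi_I),\mathsf VH(\xi),W^{(1)}$. At level 0 use $H(\xi_1,\dots,\xi_k),W_k$.

Conditionally on the earlier sampling stages, each difference is a centered function of $N\in\{k,n\}$ i.i.d. draws $y_i$ from a law $Q$, which is $F$ or an empirical distribution. Replacing a draw $z$ by $z'$ changes this function by at most $(M(z)+M(z'))/N$. For $N=n$, this follows from (1) because each draw occurs in a bag $k/n$ times on average.

The Doob martingale increments are therefore bounded by $(M(y_i)+\int M\,dQ)/N$. Each $M(y_i)$ has the law of $M(\xi_1)$, and $\int M\,dQ$ is a constant or an average of such variables. The squared numerators are thus uniformly integrable. The claim follows from (A4) and $k\le N$. □

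By Lemmas 1 and 2, a $D$-bag estimator at level $j$ equals
$$W^{(j)}+O_p\big(n^{-1/2}+(kD)^{-1/2}\big).\tag{5}$$

The next lemma is where concavity enters. In it, $H$ and $H^w$ are evaluated at $(\xi_1,\dots,\xi_k)$.

**Lemma 3 (The Tie Bias Controls the Kernel)** Under Assumption 1,
$$0\le\Delta_1\le\Delta_2\le2k\,\mathbb EM/n.$$
If also $k=o(n)$ and $\sqrt k\Delta_j\to0$, then $k\,\mathbb E(H^w-H)^2\to0$ at level $j$.

*Proof.* We may assume $k\ge2$. For every $x$,
$$H^w\le\frac1k\sum_ih(x,\xi_i)+L(x),\qquad L(x)=\frac1k\sum_i(w_i-1)h(x,\xi_i).$$
The weights are exchangeable with constant sum. Their covariance matrix therefore has largest eigenvalue $k\operatorname{Var}(w_1)/(k-1)\le2k/n$, and
$$\mathbb E_wL(x)=0,\qquad \mathbb E_wL(x)^2\le\frac2{nk}\sum_iM(\xi_i)^2.\tag{6}$$
Fix the data and let $x$ run along a minimizing sequence for $H$. We obtain $\mathbb E_wH^w\le H$ and
$$\mathbb E(H^w-H)_+^2\le2\mathbb EM^2/n.$$

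In particular $\Delta_1\ge0$. Applying this inequality under the empirical distribution gives $\mathbb E[\mathsf VH(\xi^*)\mid\xi]\le\mathsf VH(\xi)$, so $\Delta_2\ge\Delta_1$. The upper bound on $\Delta_2$ follows from (3) and
$$|H^w-H|\le k^{-1}\sum_i|w_i-1|M(\xi_i).\tag{7}$$

Finally,
$$\sqrt k\,\mathbb E|H^w-H|=\sqrt k\Delta_j+2\sqrt k\,\mathbb E(H^w-H)_+\to0.$$
By Lemma 2 and $\sqrt k\Delta_j\to0$, the variables $k(H^w-H)^2$ are uniformly integrable. The convergence therefore holds in mean square. □

### 3.2 Bootstrap Normality with Growing Bags

Write $\bar g(y)=n^{-1}\sum_ig(y_i)$. The following result shows that a single influence function serves all configurations, even when the number of ties per bag diverges.

**Theorem 1 (Common Linearization)** Suppose Assumption 1 holds, $k=o(n)$ and $\sqrt k\Delta_j\to0$. In every configuration of level $j$,
$$n\,\mathbb E\big(\mathsf AH(y)-W^{(j)}-\bar g(y)\big)^2\to0.$$

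*Proof.* Let $R(y_1,\dots,y_k)=H(y_1,\dots,y_k)-W_k-k^{-1}\sum_ig(y_i)$. The claim is that $n\operatorname{Var}\mathsf AR(y)\to0$. If $k=1$ then $R=0$, so assume $k\ge2$.

*Step 1: the conditional mean.* Put $T(\xi)=\mathbb E[R(\xi_I)\mid\xi]$. By (2) and $\mathbb Ew_i=1$, we have $T=\mathsf UR+\mathsf U(\tilde H-H)$. The first projection of $R$ vanishes, so (A1) and Lemma 3 give
$$n\operatorname{Var}T\le2(k/n)\tau_k^2+2k\,\mathbb E(H^w-H)^2\to0.\tag{8}$$
This proves the theorem for $y=\xi$. For $y=\xi^*$, it remains to show that $n\,\mathbb E\operatorname{Var}(\mathsf AR(y)\mid\xi)\to0$.

*Step 2: the mean effect of one replacement.* Define
$$\psi(z,z';s)=k\{R(z,s)-R(z',s)\},\qquad \bar\psi(z,z')=\mathbb E\,\psi(z,z';\xi_{I_2},\dots,\xi_{I_k}).$$
By (1), $|\psi(z,z';s)|\le\Lambda(z,z'):=2M(z)+2M(z')$.

Change $\xi_1$ from $z$ to $z'$ in a bag, one occurrence at a time. The difference in $R$ is
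$$k^{-1}\sum_l\mathbf 1\{I_l=1\}\psi(z,z';s_l),$$
where $s_l=(\xi_{I_m})_{m\ne l}$ unless index 1 occurs again. Given $I_l=1$, another occurrence has probability at most $2k/n$. By relabeling invariance, the tie pattern of $I$ is independent of $I_l$, and hence so is $(\xi_{I_m})_{m\neq l}$. Since $\mathbb P(I_l=1)=1/n$,
$$\Big|n\big(\mathbb E[T\mid\xi_1=z]-\mathbb E[T\mid\xi_1=z']\big)-\bar\psi(z,z')\Big|\le4(k/n)\Lambda(z,z').$$
For independent $z,z'\sim F$, the first term has mean square $2n^2\operatorname{Var}\mathbb E[T\mid\xi_1]\le2n\operatorname{Var}T$. Thus (8) yields
$$\mathbb E\bar\psi(z,z')^2\to0.\tag{9}$$

*Step 3: the conditional variance.* Write $y=(\xi_{J_1},\dots,\xi_{J_n})$. Let $y'$ be $y$ with its first entry replaced by $\xi_{J_0}$, where $J_0$ is another independent uniform index. Set $\nabla=n\{\mathsf AR(y)-\mathsf AR(y')\}$. By (A2),
$$n\,\mathbb E\operatorname{Var}(\mathsf AR(y)\mid\xi)\le\tfrac12\mathbb E\nabla^2.$$

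Let $\Gamma(z,z';y)=\mathsf A[\psi(z,z';\cdot)](y)$, an average over bags of size $k-1$. For $\mathsf A=\mathsf U$, $\nabla$ is the average of $\psi(y_1,y_1';\cdot)$ over those bags that avoid position 1. For $\mathsf A=\mathsf V$, the telescoping of Step 2 applies. In both cases a bag of size $k-1$ contains position 1 with probability at most $k/n$, so
$$|\nabla-\Gamma(y_1,y_1';y)|\le2(k/n)\Lambda(y_1,y_1').$$

To decouple the arguments of $\Gamma$, replace the data points with indices in $\{J_0,J_1\}$ by fresh draws from $F$. Let $\tilde y$ be the bootstrap sample of the modified data with the same indices $J_1,\dots,J_n$. It differs from $y$ in at most $K=\#\{i\ge1:J_i\in\{J_0,J_1\}\}$ positions. Therefore
$$|\Gamma(y_1,y_1';y)-\Gamma(y_1,y_1';\tilde y)|\le2K(k/n)\Lambda(y_1,y_1').$$
The variable $K$ depends only on the indices and is stochastically at most $1+\mathrm{Bin}(n,2/n)$. Both of the last two errors thus vanish in mean square.

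If $J_0=J_1$, then $\Gamma(y_1,y_1';\tilde y)=0$. Otherwise, given all the indices, $y_1$ and $y_1'$ are independent draws from $F$ and are independent of $\tilde y$, which has the conditional law of $y$. For independent $z,z'\sim F$ that are also independent of $y$, it follows that
$$\mathbb E\Gamma(y_1,y_1';\tilde y)^2\le\mathbb E\Gamma(z,z';y)^2\le\mathbb E\bar\psi(z,z')^2+(2k/n)\mathbb E\Lambda(z,z')^2.$$
The second inequality is Lemma 1 for fixed $z,z'$, since $\Gamma(z,z';y)$ has mean $\bar\psi(z,z')$. The right side tends to zero by (9). □

We next treat the Monte Carlo error, without requiring it to be negligible.

**Lemma 4 (Monte Carlo Error)** Let $k=o(n)$ and $D\to\infty$. In any configuration, let $f=f_n$ be symmetric of order $k$, with $\mathbb Ef(\xi_I)=0$ and $f(\xi_I)^2$ uniformly integrable. Let $\hat f$ be its average over $D$ conditionally independent bags. Then, for each real $u$,
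$$\mathbb E\big[e^{iu\sqrt D(\hat f-\mathsf Af(y))}\mid y\big]-e^{-u^2\mathbb Ef(\xi_I)^2/2}\xrightarrow{p}0.$$

*Proof.* Lemma 1 gives $\mathsf Af(y)\to0$ in $L_2$. Applying that lemma to $\min(f^2,K)$ and then letting $K\to\infty$ gives $\mathsf A(f^2)(y)-\mathbb Ef(\xi_I)^2\to0$ in $L_1$.

Hence $X=f(\xi_I)-\mathsf Af(y)$ has conditional variance $\mathbb Ef(\xi_I)^2+o_p(1)$. Its square is uniformly integrable, so $\mathbb E\min(X^2,|X|^3/\sqrt D)\to0$. Taylor's formula now gives
$$\mathbb E[e^{iuX/\sqrt D}\mid y]=1-\frac{u^2\mathbb Ef(\xi_I)^2+o_p(1)}{2D}.$$
Raise this to the power $D$. □

Define the total standard error $s_n$ and its Monte Carlo share $\theta_n\in[0,1]$ by
$$s_n^2=\frac{\sigma_k^2}n+\frac{\tau_k^2}{kD},\qquad \theta_n^2=\frac{\tau_k^2}{kD\,s_n^2}.$$
Under Assumptions 1 and 2, $s_n^2\asymp1/n+1/(kD)$, and $\theta_n\to0$ if and only if $kD/n\to\infty$.

**Corollary 2 (Joint Limit)** Let $j=0$ for $\mathcal I^U$ and $j=1$ for $\mathcal I^V$. Suppose Assumptions 1 and 2 hold, $k=o(n)$, $D\to\infty$, $\sqrt k\Delta_{j+1}\to0$ and $\theta_n\to\theta$. Then, jointly over $b=1,\dots,B$,
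$$\frac{\hat Z-W_k+\Delta_j}{s_n}\xrightarrow{d}G_0:=\sqrt{1-\theta^2}\,G+\theta G',\qquad \frac{\hat Z^{*b}-\hat Z+\Delta_{j+1}-\Delta_j}{s_n}\xrightarrow{d}G_b-\theta G',$$
where $G,G',G_1,\dots,G_B$ are independent standard normals.

*Proof.* Let $\nu_0=\hat Z-\mathsf AH(\xi)$ and $\nu_b=\hat Z^{*b}-\mathsf AH(\xi^{*b})$. Theorem 1 applies at levels $j$ and $j+1$, and gives
$$\hat Z=W^{(j)}+\bar g(\xi)+\nu_0+o_p(s_n),\qquad \hat Z^{*b}=W^{(j+1)}+\bar g(\xi^{*b})+\nu_b+o_p(s_n).$$
There are three groups of random terms.

- The variable $\sqrt n\,\bar g(\xi)/\sigma_k$ is asymptotically standard normal by Lindeberg's theorem, since $|g|\le M+\mathbb EM$.
- Given $\xi$, the variables $\sqrt n\{\bar g(\xi^{*b})-\bar g(\xi)\}/\sigma_k$ are independent. They are conditionally asymptotically standard normal by Lemma 4, applied with $n$ bags of size one.
- Given $\xi$ and all bootstrap samples, the variables $\sqrt{kD}\,\nu_b/\tau_k$, $0\le b\le B$, are independent. They are conditionally asymptotically standard normal by Lemmas 2 and 4, because Lemma 3 gives $k\operatorname{Var}H(\xi_I)=\tau_k^2+o(1)$.

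Conditioning successively in the joint characteristic function shows that all these limits are independent. Substituting them into the two expansions proves the claim. □

### 3.3 Coverage of the Cheap Bootstrap Interval

We can now state the main result. Its first part makes no assumption on the tie bias.

**Theorem 3 (Validity and a Criterion for Exactness)** Suppose Assumptions 1 and 2 hold, $k=o(n)$ and $D\to\infty$.

(a) For $\mathcal I^U$, both $\limsup p_n^L$ and $\limsup p_n^R$ are at most $\alpha/2$. For $\mathcal I^V$, $\limsup p_n^L\le\alpha/2$.

(b) $\mathcal I^U$ is exact, or equivalently $\mathbb P(W_k\in\mathcal I^U)\to1-\alpha$, if and only if $kD/n\to\infty$ and $\sqrt n\Delta_1\to0$.

(c) $\mathcal I^V$ is exact if and only if $kD/n\to\infty$ and $\sqrt n\Delta_2\to0$.

*Proof.* Take $j$ as in Corollary 2. By Lemma 3, every subsequence has a further subsequence along which
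$$\theta_n\to\theta,\qquad \Delta_j/s_n\to\beta\in[0,\infty],\qquad(\Delta_{j+1}-\Delta_j)/s_n\to\beta'\in[0,\infty].$$
For $\mathcal I^U$ we have $\beta=0$. We work along such a subsequence.

If $\beta=\infty$, then (5) gives $\mathbb P(\hat Z>W_k)\to0$, so $p_n^L\to0$.

If $\beta<\infty$ and $\beta'=\infty$, then (5) gives $\hat Z-W_k=O_p(s_n)$ and $S/s_n\to\infty$ in probability. Both error probabilities then vanish.

If both limits are finite, then $\sqrt k\Delta_{j+1}=O(\sqrt k\,s_n)\to0$, since $ks_n^2\asymp k/n+1/D$. Corollary 2 applies and gives
$$p_n^L\to\mathbb P(G_0-\beta>t\Sigma),\qquad p_n^R\to\mathbb P(\beta-G_0>t\Sigma),\qquad \Sigma^2=\frac1B\sum_{b=1}^B(G_b-\theta G'-\beta')^2.\tag{10}$$
Given $(G,G')$, the variable $B\Sigma^2$ is noncentral chi-squared with $B$ degrees of freedom and noncentrality $B(\theta G'+\beta')^2$. Its distribution function at any positive point is strictly decreasing in the noncentrality. With $\chi_B^2$ independent of $G_0$, we conclude that
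$$\lim p_n^L\le\mathbb P\Big(G_0-\beta>t\sqrt{\chi_B^2/B}\Big)\le\alpha/2.$$
The first inequality is strict unless $\theta=\beta'=0$, and the second is strict unless $\beta=0$. When $\beta=0$, the same argument bounds $\lim p_n^R$. This proves (a).

In all three cases, $p_n^L\to\alpha/2$ if and only if $\theta=\beta=\beta'=0$, and then $p_n^R\to\alpha/2$ as well. Exactness is therefore equivalent to $\theta_n\to0$ together with $\Delta_{j+1}/s_n\to0$. Since $\theta_n\to0$ implies $s_n\asymp n^{-1/2}$, parts (b) and (c) follow. □

Because $W_k\le Z^*$, the lower endpoint of either interval is an asymptotic $1-\alpha/2$ lower confidence bound for $Z^*$ throughout this range.

Lemma 3 verifies the bias condition when $k=o(\sqrt n)$. For larger bags we use the structure of the cost. Call a problem *Donsker* if $\{h(x,\cdot):x\in\mathcal X\}$ is an $F$-Donsker class. This includes costs on a compact subset of $\mathbb R^p$ that are Lipschitz in $x$ with a square-integrable constant (van der Vaart 1998, Example 19.7). The optimal solution need not be unique.

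**Theorem 4 (Tie Bias for Donsker Problems)** Suppose Assumption 1 holds, the problem is Donsker and $k=o(n)$. Then $\sqrt n\Delta_2\to0$ under either of the following conditions:

(i) $k/\sqrt n\to\infty$;

(ii) $\mathcal X$ is compact and $h(\cdot,z)$ is continuous for every $z$.

*Proof.* Put $m=k^2/n$. Lemma 3 handles subsequences on which $m\to0$. We may thus assume that $m$ is bounded away from zero, so $k\to\infty$, and that $k/n\le1/4$.

Let $\bar h_x=h(x,\cdot)-Z(x)$ and $\rho(x,x')=\|\bar h_x-\bar h_{x'}\|_{L_2(F)}$. With level-2 weights, define
$$Z_k(x)=\frac1k\sum_{i\le k}h(x,\xi_i),\qquad Y(x)=\frac1{\sqrt m}\sum_{i\le k}(w_i-1)\bar h_x(\xi_i).$$
Then $Y=\sqrt n\,L$ and $H^w=\inf_x\{Z_k(x)+n^{-1/2}Y(x)\}$. By (6), $\mathbb EY(x)^2\le2\mathbb EM^2$.

*Step 1: equicontinuity of $Y$.* Set
$$\omega(\delta)=\sup_{\rho(x,x')\le\delta}|Y(x)-Y(x')|,\qquad \phi_\delta(N)=\mathbb E\sup_{\rho(x,x')\le\delta}\Big|\sum_{i\le N}(\bar h_x-\bar h_{x'})(\xi_i)\Big|.$$
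Fix $\epsilon>0$. By (A3) and $\phi_\delta(N)\le N\phi_\delta(1)$, there is a constant $C_\epsilon$ such that, for all small $\delta$ and all $N$,
$$\phi_\delta(N)\le\epsilon\sqrt N+C_\epsilon\phi_\delta(1)\mathbf 1\{N\ge1\}.$$

Write $w_i-1=\sum_{l\ge2}\mathbf 1\{w_i\ge l\}-\mathbf 1\{w_i=0\}$, and let $N_0=\#\{i:w_i=0\}=\sum_{l\ge2}N_l$. By (4), $\mathbb EN_l\le m4^{2-l}$ for $l\ge2$, and $\mathbb EN_0\le2m$. The weights are independent of the data, and $\mathbb P(N_l\ge1)\le(\mathbb EN_l)^{1/4}$. Therefore
$$\mathbb E\omega(\delta)\le m^{-1/2}\sum_{l\in\{0,2,3,\dots\}}\mathbb E\phi_\delta(N_l)\le4\epsilon+5C_\epsilon\phi_\delta(1)m^{-1/4}.$$

Under (i), the last term vanishes as $n\to\infty$. Under (ii), the sets $\{\rho\le\delta\}$ are compact and decrease to $\{\rho=0\}$. Almost surely, the continuous function $(x,x')\mapsto(\bar h_x-\bar h_{x'})(\xi_1)$ vanishes on a countable dense subset of $\{\rho=0\}$, and hence on all of it. Dominated convergence then gives $\phi_\delta(1)\to0$ as $\delta\downarrow0$. In either case,
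$$\lim_{\delta\downarrow0}\limsup_n\mathbb E\omega(\delta)=0.\tag{11}$$

*Step 2: reduction to finitely many decisions.* Partition $\mathcal X$ into finitely many Borel cells $C_a$ of $\rho$-diameter at most $\delta$, and pick $x_a\in C_a$. Let $A_a=\inf_{C_a}Z_k$, and let $\hat a$ be the first index minimizing $A_a$. Then $H=A_{\hat a}$ and
$$H^w\ge\min_a\{A_a+n^{-1/2}Y(x_a)\}-n^{-1/2}\omega(\delta).$$
Separating the indices $a$ with $\rho(x_a,x_{\hat a})\le3\delta$ from the others gives
$$\sqrt n(H-H^w)+Y(x_{\hat a})\le2\omega(3\delta)+\sum_{a,c:\ \rho(x_a,x_c)>3\delta}\Big(|Y(x_a)-Y(x_c)|-\sqrt n|A_a-A_c|\Big)_+.$$
The left side has mean $\sqrt n\Delta_2$, because $\hat a$ depends only on the data. The variables $Y(x_a)$ are bounded in $L_2$. By (11), it suffices to prove that $\sqrt n|A_a-A_c|\to\infty$ in probability for each pair in the sum.

*Step 3: separated cells are not nearly tied.* Let $\mathbb G_k=\sqrt k(Z_k-Z)$, with Gaussian limit $\mathbb G$. We have $\sqrt k(A_a-A_c)=\Psi_k(\mathbb G_k)$, where
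$$\Psi_k(v)=\inf_{C_a}(\sqrt kZ+v)-\inf_{C_c}(\sqrt kZ+v).$$
Each $\Psi_k$ is 2-Lipschitz in the supremum norm. By (A3), for every $\eta>0$,
$$\limsup_n\mathbb P(|\Psi_k(\mathbb G_k)|\le\eta)\le\sup_k\mathbb P(|\Psi_k(\mathbb G)|\le2\eta).$$

Put $e=(\bar h_{x_a}-\bar h_{x_c})/\rho(x_a,x_c)$. Gaussian regression gives $\mathbb G(x)=\langle\bar h_x,e\rangle G+\mathbb G^\perp(x)$, with $G$ standard normal and independent of $\mathbb G^\perp$. For $x\in C_a$ and $x'\in C_c$,
$$\langle\bar h_x-\bar h_{x'},e\rangle\ge\rho(x_a,x_c)-2\delta>\delta.$$
Given $\mathbb G^\perp$, the value $\Psi_k(\mathbb G)$ therefore increases in $G$ at rate at least $\delta$. The supremum above is thus at most $4\eta/\delta$. Since $\eta$ is arbitrary and $n/k\to\infty$, the required divergence follows. □

Combining these results with the examples of Section 4 gives the thresholds announced in the introduction. Call a problem *admissible* if it satisfies Assumptions 1 and 2.

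**Theorem 5 (Sharp Thresholds)** Let $1\le k\le n$ and $D\ge1$ be arbitrary sequences.

(a) $\mathcal I^U$ is valid for every admissible problem if and only if $k=o(n)$ and $D\to\infty$.

Suppose now that $k=o(n)$ and $D\to\infty$, and let $\mathcal I$ be either $\mathcal I^U$ or $\mathcal I^V$.

(b) $\mathcal I$ is exact for every admissible problem if and only if $kD/n\to\infty$ and $k=o(\sqrt n)$.

(c) $\mathcal I$ is exact for every admissible Donsker problem if and only if $kD/n\to\infty$ and $k/\sqrt n$ has no limit point in $(0,\infty)$.

(d) For any admissible Donsker problem with compact $\mathcal X$ and cost continuous in $x$, $\mathcal I$ is exact if and only if $kD/n\to\infty$.

*Proof.* Part (a) follows from Theorem 3(a) and Example 4. In (b)–(d), Theorem 3 shows that $kD/n\to\infty$ is necessary and reduces the rest to the tie bias. Sufficiency follows from Lemma 3 and Theorem 4, applied along subsequences.

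If $k/\sqrt n$ has a limit point in $(0,\infty)$, Example 2 is a Donsker problem with $\sqrt n\Delta_1\not\to0$. If it has the limit point $\infty$, Example 3 is a problem with $\sqrt n\Delta_1\not\to0$. Since $\Delta_2\ge\Delta_1$, these give necessity in (b) and (c) for both intervals. □

Sufficiency in (b) holds for any symmetric base learner satisfying (1) with $\mathbb EM^2<\infty$ and Assumption 2. Indeed, (1) implies (7), so $k=o(\sqrt n)$ gives $\mathbb E|H^w-H|=o(n^{-1/2})$ directly. This replaces the use of concavity in Lemma 3 and yields (10) with $\theta=\beta=\beta'=0$.

### 3.4 An Exact Interval with Vanishing Overhead

Theorem 3 identifies two reasons for inexactness: ties, and the Monte Carlo error of $\hat Z$ that enters every replicate difference. Computing the replicates on small blocks of distinct observations removes both. We choose the block size so that each replicate has asymptotically the same mix of data noise and Monte Carlo noise as $\hat Z$.

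> **Algorithm 2: Noise-Matched Cheap Subsampling Interval**
>
> 1. Compute $\hat Z$ from $D$ bags, each drawn without replacement.
> 2. Choose an integer $d\ge1$ such that $\ell=\lceil\max(nd/D,\ k\sqrt d)\rceil$ satisfies $B\ell\le n$. Split the first $B\ell$ observations into $B$ blocks of size $\ell$.
> 3. Let $\hat Z^{(b)}$ be the average of $H$ over $d$ fresh bags of size $k$, each drawn without replacement from block $b$.
> 4. Return $[\hat Z\pm tS]$, where $S^2=\dfrac{\ell}{nB}\sum_b(\hat Z^{(b)}-\hat Z)^2$.

**Theorem 6 (Exactness over the Full Range)** Let $H=H_k$ be any symmetric base learners with $0<\sigma_k\le\tau_k<\infty$. Suppose $g(\xi_1)^2/\sigma_k^2$ and $k(H(\xi_1,\dots,\xi_k)-W_k)^2/\tau_k^2$ are uniformly integrable. If
$$\tau_k^2/\sigma_k^2=o(\sqrt d)\qquad\text{and}\qquad \ell=o(n),$$
then Algorithm 2 is exact, and $S/s_n\xrightarrow{d}\sqrt{\chi_B^2/B}$.

In particular, for every admissible SAA problem, every $k=o(n)$ and every $D\to\infty$, it is exact whenever $d\to\infty$ and $d=o(\min\{D,n^2/k^2\})$.

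*Proof.* The hypotheses imply $d\to\infty$, $d=o(D)$ and $k/\ell\le d^{-1/2}\to0$. For $(N,D_N)=(n,D)$ or $(\ell,d)$, put
$$v_N=\sigma_k^2+\frac{N\tau_k^2}{kD_N}.$$
Since $nd/D\le\ell\le nd/D+2k\sqrt d$, we have $0\le v_\ell-v_n\le2\tau_k^2/\sqrt d=o(v_n)$.

An estimator computed from $N$ observations is the sum of $W_k$, the sample mean of $g$, the remainder $\mathsf UR$, and a Monte Carlo error. By (A1),
$$N\,\mathbb E(\mathsf UR)^2\le k\tau_k^2/N=o(\sigma_k^2).$$

Deleting the first $B\ell$ summands from $\sqrt n\,\bar g(\xi)$ changes it by $o_p(\sigma_k)$. After this deletion the $B+1$ linear terms are independent, and Lindeberg's theorem applies to each. The Monte Carlo errors are independent given the data, and Lemma 4 applies to each with $f=\sqrt k(H-W_k)/\tau_k$. Hence
$$v_n^{-1/2}\Big(\sqrt n(\hat Z-W_k),\ \sqrt\ell(\hat Z^{(1)}-W_k),\dots,\sqrt\ell(\hat Z^{(B)}-W_k)\Big)$$
converges to a vector of independent standard normals.

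Because $\ell=o(n)$, we also have $\sqrt\ell(\hat Z-W_k)=o_p(\sqrt{v_n})$. As $v_n=ns_n^2$, the stated limit of $S/s_n$ follows, and $(\hat Z-W_k)/S$ converges to the Student distribution with $B$ degrees of freedom.

For an admissible SAA problem, $\tau_k/\sigma_k$ is bounded. The integrability conditions follow from Lemma 2 and $|g|\le M+\mathbb EM$. □

For SAA one may take $d=\lceil\log\min(D,n/k)\rceil$, or any slower divergent sequence. The interval then needs $Bd$ optimizations beyond those of the point estimate, compared with $BD$ for Algorithm 1.

## 4 EXAMPLES

Our examples are analytical. The first applies the theory to a known test problem, and the others supply the necessity claims in Theorem 5. Below, an observation is built from independent components: symmetric random signs $\zeta$ and $\eta$, and a uniform variable $u$ on $[0,1]$.

**Example 1 (A Linear Program)** Roy Chowdhury and Lam (2025) experiment with $h(x,z)=-0.05x+(3-2x)z$ on $[-1,1]$ and standard normal data. Here $H=3\bar z-|0.05+2\bar z|$, where $\bar z$ is the bag mean. This function has slope at least 1 in $\bar z$, so $\sigma_k\ge1$. By Theorem 5(d), both intervals are exact for every $k=o(n)$ once $kD/n\to\infty$.

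**Example 2 (Failure at $k\asymp\sqrt n$)** Let $h=\lambda\zeta-\mathbf 1\{u=x\}$ for $x\in[0,1]$, with $\lambda>0$. This class is Donsker, since the empirical process of the indicators on $N$ observations has supremum $N^{-1/2}$ almost surely. We have
$$H^w=\frac\lambda k\sum_iw_i\zeta_i-\frac1k\max_iw_i,\qquad \sigma_k=\lambda,\qquad \Delta_j=\frac{\mathbb E\max_iw_i-1}k.$$
Suppose $k/\sqrt n\to c\in(0,\infty)$. The probability of no tie at level $j$ is $\prod_{i<k}(1-i/n)^j\to e^{-jc^2/2}$. Also, $\sum_{l\ge3}\mathbb EN_l\to0$ by (4). Thus
$$\sqrt n\Delta_j\to(1-e^{-jc^2/2})/c>0,\qquad j=1,2.$$

The example also shows why Theorem 3(a) omits the upper endpoint of $\mathcal I^V$. If $kD/n\to\infty$, then (10) holds with $\beta=(1-e^{-c^2/2})/(c\lambda)$ and $\beta'=e^{-c^2/2}\beta$. When $e^{c^2/2}>t$, the limit of $p_n^R$ approaches one as $\lambda\downarrow0$.

**Example 3 (Failure for $\sqrt n\ll k\ll n$)** Let a decision select $8^l$ points from each interval $E_l=(2^{-l},2^{1-l}]$, $l\ge1$. Set $h=\zeta-\mathbf 1\{u\text{ is selected}\}$. Then $\sigma_k\ge1$ and
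$$H^w=\frac1k\sum_iw_i\zeta_i-\frac1k\sum_lT_l(w),$$
where $T_l(w)$ is the largest sum of at most $8^l$ weights $w_i$ with $u_i\in E_l$. Each $T_l$ is convex in $w$, so $\mathbb ET_l(w)\ge\mathbb ET_l(1,\dots,1)$.

Suppose $m=k^2/n\to\infty$ and $k=o(n)$. Take the largest $l$ with $16^l\le m/8$. At level 1,
$$\mathbb EN_2=n\,\mathbb P(\mathrm{Bin}(k,1/n)\ge2)\sim m/2.$$
Moreover $\operatorname{Var}N_2\le\mathbb EN_2$, because increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan 1983).

The number of $i$ with $w_i\ge2$ and $u_i\in E_l$ is a binomial thinning of $N_2$. Its mean is at least $(4-o(1))8^l$, and its variance is at most its mean. With probability tending to one, it therefore exceeds $8^l$, and then $T_l(w)\ge2\cdot8^l$. Since $T_l(1,\dots,1)\le8^l$,
$$\sqrt n\Delta_1\ge(1-o(1))\,8^l/\sqrt m\asymp m^{1/4}\to\infty.$$

**Example 4 (Undercoverage outside the Range)** Suppose that $k=o(n)$ or $D\to\infty$ fails. We construct a bounded admissible problem for which the lower limit of the coverage of $\mathcal I^U$ is as small as desired. Pass to a subsequence on which either $D$ is constant or $k/n\to\gamma\in(0,1]$.

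If $k$ is constant along a further subsequence, then we are in the case of constant $D$. Take $h(x,z)=z$ with Bernoulli$(p)$ data. With probability at least $1-(B+1)Dkp$, the interval is $\{0\}$ and misses $W_k=p$. Taking $p$ small settles this case.

Otherwise, thin the subsequence so that its bag sizes $\kappa_1<\kappa_2<\cdots$ satisfy $\kappa_{i-1}\le\sqrt{\kappa_i}$. Fix $a,\lambda>0$. One decision has cost $\lambda\zeta-\eta$. Every other decision consists of an integer $i$ and a list $A$ of $\kappa_i$ points of $[0,1]$, and has cost
$$\lambda\zeta-a\kappa_i^{-1/2}\mathbf 1\{u\in A\}.$$
The independent term $\lambda\zeta$ ensures $\sigma_k\ge\lambda$ for all $k$.

Consider a bag of size $k=\kappa_i$ whose multiplicities are at most $k^{1/4}$. A list with index $i$ can reduce the average cost by $a/\sqrt k$. A larger index gives less. A smaller index gives at most $a\sqrt{\kappa_{i-1}}\,k^{1/4}/k\le a/\sqrt k$. With bars denoting bag means, it follows that
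$$\sqrt kH=\lambda\sqrt k\,\bar\zeta-a-(X-a)_+,\qquad X=\sqrt k\,\bar\eta.$$
At level 1, the remaining bags have probability at most $k/\lceil k^{1/4}\rceil!$, by the level-1 form of (4). Since $h$ is bounded, they contribute $o_p(k^{-1/2})$ to each replicate.

Let $\mu_a=\mathbb E(G-a)_+$ for a standard normal $G$. Let $Q_b$ and $V_b$ be the averages of $(X-a)_+$ and $\sqrt k\,\bar\zeta$ over the bags of replicate $b$, where $b=0$ denotes the original estimator. By (3), $\mathbb EX^2\le2$ and $\mathbb EV_b^2\le2$. The CLT gives $\sqrt kW_k\to-a-\mu_a$, so
$$\sqrt k(\hat Z-W_k)=\mu_a-Q_0+\lambda V_0+o_p(1),\qquad \sqrt k(\hat Z^{*b}-\hat Z)=Q_0-Q_b+\lambda(V_b-V_0)+o_p(1).$$

Put $c_0=1/(4+4t)$. If every $Q_b$ and every $\lambda|V_b|$ is at most $c_0\mu_a$, then $\sqrt k(\hat Z-tS-W_k)\ge\mu_a/4+o_p(1)$. Since $\lambda$ can be chosen small after $a$ is fixed, it suffices to prove
$$\lim_{a\to\infty}\limsup_n\mathbb P(Q_b>c_0\mu_a)=0.\tag{12}$$

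For constant $D$, this follows from $\mathbb P(Q_b>0)\le2D/a^2$.

For $k/n\to\gamma$, let $y$ be the sample from which the bags are drawn, and write $X=\mathbb E[X\mid y]+X'$. The first term exceeds $\sqrt a$ with probability at most $2/a$. Given $y$, the variable $X'$ is a centered and scaled hypergeometric variable, whose variance is at most 1 and tends to $1-\gamma$ in probability. It converges conditionally to $N(0,1-\gamma)$, by the hypergeometric CLT if $\gamma<1$ and by Chebyshev's inequality if $\gamma=1$. On the event $\mathbb E[X\mid y]\le\sqrt a$, we therefore have
$$\mathbb E[Q_b\mid y]\le\mathbb E\big(\sqrt{1-\gamma}\,G-a+\sqrt a\big)_++o_p(1).$$
Because $\gamma>0$, the Gaussian expectation is $o(\mu_a)$ as $a\to\infty$. The conditional Markov inequality proves (12).

## A APPENDIX

**(A1) Variance bounds (Hoeffding 1948).** Let $y_1,\dots,y_n$ be i.i.d., and let $f$ be symmetric, square integrable and of order $r\le n$. The Hoeffding decomposition gives $r\operatorname{Var}\mathbb E[f\mid y_1]\le\operatorname{Var}f$ and $\operatorname{Var}\mathsf Uf\le(r/n)\operatorname{Var}f$. If $\mathbb E[f\mid y_1]$ is constant, then $\operatorname{Var}\mathsf Uf\le(r/n)^2\operatorname{Var}f$.

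**(A2) Efron–Stein inequality (Efron and Stein 1981).** Let $T$ be a symmetric square-integrable function of $n$ i.i.d. variables. Let $T'$ be its value after one variable is replaced by an independent copy. Then $\operatorname{Var}T\le(n/2)\,\mathbb E(T-T')^2$.

**(A3) Donsker classes (van der Vaart and Wellner 1996, Corollary 2.3.12 and Section 1.12).** In the notation of Theorem 4, the Donsker property implies that $(\mathcal X,\rho)$ is totally bounded and that
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\phi_\delta(N)/\sqrt N=0.$$
Moreover, $\mathbb E\varphi(\mathbb G_k)-\mathbb E\varphi(\mathbb G)\to0$ uniformly over functions $\varphi$ on $\ell^\infty(\mathcal X)$ with a common bound and a common Lipschitz constant, using outer expectations where needed.

**(A4) Uniform integrability of martingale sums.** If the squares of martingale differences $X_1,\dots,X_N$ belong to a fixed uniformly integrable family, then the variables $N^{-1}(\sum_iX_i)^2$ are uniformly integrable.

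*Proof.* Split $X_i$ into $X_i\mathbf 1\{|X_i|\le K\}$ and its complement, and center both parts conditionally. By Azuma's inequality, the first normalized sum has a fourth moment bounded in terms of $K$ alone. The second has second moment at most $\sup\mathbb E[X_i^2\mathbf 1\{|X_i|>K\}]$, which vanishes as $K\to\infty$. □
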